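# The modified BFGS method can spend almost all of its iterations near a nonstationary point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified BFGS method of Li and Fukushima, with a monotone or nonmonotone line search, is known to satisfy $\liminf\|g_k\|=0$ without convexity. We show that the lower limit cannot be replaced by a limit. For a shift $\bar C\|g_k\|^\mu$ with $\mu\ge1$ and an Armijo constant $\delta\le1/2$, we construct a $C^\infty$ function of two variables, with bounded level sets, on which every unit step is accepted. After an arbitrarily sparse set of indices is removed, the iterates converge to a point where the gradient has norm one. For every $\mu>0$, the same behavior occurs with suitably chosen Wolfe steps. We also answer a question of Xiao, Sun and Wang on the nonmonotone Armijo rule with backtracking factor $\rho$ and full memory $M_0$. If the iterates converge to a minimizer at which the Hessian is positive definite and Hölder continuous, the rate is superlinear when $2\delta(1-\rho)^{2M_0}<1$. It can be merely linear when $2\delta(1-\rho)^{2M_0}>1$.

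*Keywords:* Non-convex minimization; Modified BFGS method; Nonmonotone line search; Counterexample; Superlinear convergence

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbf R^n} f(x),\tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. We write $f_k=f(x_k)$ and $g_k=g(x_k)$. The BFGS method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad B_kd_k=-g_k,\tag{1.2}$$

and updates the positive definite matrix $B_k$ using $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Powell [12] proved its convergence for convex functions. Without convexity it can fail, as shown by Dai [4,5], Mascarenhas [10,11] and, for arbitrary Wolfe constants, Diao [6]. Li and Fukushima [8] removed this failure by adding to $y_k$ a multiple of $s_k$ that depends on $\|g_k\|$. Xiao, Sun and Wang [13], and also Zhou and Zhang [16], combined the resulting modified BFGS (MBFGS) method with nonmonotone line searches of the type introduced in [7].

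The global theorems in these papers conclude that

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{1.3}$$

The superlinear convergence theorem in [8], on the other hand, assumes that the whole sequence converges. This leaves a basic question: does the method approach stationarity, or does it only visit it? Mannel [9] constructed a limited memory method all of whose cluster points are stationary, but we know of no proof or counterexample for MBFGS. The examples in [4–6,10,11] do not apply, since their gradients stay away from zero. For trust region methods that require only simple decrease, the analogous question was answered negatively by Yuan [14].

In this paper we answer the question negatively for MBFGS, in a strong form. Let $\omega(K)$ tend to infinity as slowly as we please. We construct a smooth function on $\mathbf R^2$ with bounded level sets for which the iterates converge to a **nonstationary** point once at most $\omega(K)$ of the first $K$ indices are discarded, for all large $K$. Thus neither the last iterate nor a uniformly sampled iterate has any stationarity guarantee.

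For backtracking searches, monotone or not, we prove this when the shift exponent satisfies $\mu\ge1$ and the Armijo constant is at most $1/2$ (Theorem 3.1). This range contains the exponent $1$ used in [8] and the exponent $4$ used in the experiments of [13]. For every $\mu>0$, we prove that some sequence of Wolfe steps has the same behavior (Theorem 3.2).

We then turn to the conjecture in [13] that the nonmonotone Armijo version converges superlinearly. Under the usual local assumptions, including convergence of the iterates, we find the threshold on the line search parameters at which the conjecture ceases to hold (Theorem 4.1).

Section 2 states the algorithm and describes one step in the plane. Section 3 contains the counterexamples, Section 4 treats the local rate, and Section 5 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between two positive constants.

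## 2. Algorithm

Given $\bar C,\mu>0$, the MBFGS update is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_k^*(y_k^*)^T}{s_k^Ty_k^*},\tag{2.1}$$

$$y_k^*=y_k+\Big(\bar C\|g_k\|^{\mu}+\max\Big\{0,-\frac{s_k^Ty_k}{\|s_k\|^2}\Big\}\Big)s_k.\tag{2.2}$$

The exponent is printed as $-\mu$ in the definition in [13], but the analysis there uses $+\mu$, as we do. Since $s_k^Ty_k^*>0$, all the matrices are positive definite.

Let $\delta,\rho\in(0,1)$ and let $M_0\ge0$ be an integer. The nonmonotone Armijo condition is

$$f(x_k+\alpha d_k)\le\max_{0\le j\le m(k)}f_{k-j}+\delta\alpha g_k^Td_k,\tag{2.3}$$

where $m(0)=0$ and $0\le m(k)\le\min\{m(k-1)+1,M_0\}$. The case $M_0=0$ is the monotone rule.

**Algorithm 2.1.**

**Step 0.** Choose $x_0$ and a symmetric positive definite $B_0$. Set $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise solve $B_kd_k=-g_k$.

**Step 2.** Let $\alpha_k$ be the largest of $1,\rho,\rho^2,\dots$ that satisfies (2.3).

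**Step 3.** Set $x_{k+1}=x_k+\alpha_kd_k$, apply (2.1), increase $k$ by one and return to Step 1.

We also consider the variant in which $\alpha_k$ is any positive number satisfying the Wolfe conditions

$$f_{k+1}\le f_k+\delta g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\qquad 0<\delta<\sigma<1.\tag{2.4}$$

In the plane, one iteration is described by a few scalars. Consider a step $s=\ell e$, with $\ell>0$ and $\|e\|=1$, taken from a point with gradient $g\ne0$ and matrix $B$. Let $\nu$ be a unit vector orthogonal to $e$. Write the new gradient as $g_+=pe+r\nu$, let $y=g_+-g$, and put

$$\Lambda=\frac{\det B}{e^TBe},\qquad q=\bar C\|g\|^\mu+\max\Big\{0,\frac{e^Ty}{\ell}\Big\},\qquad\kappa=\frac{\nu^Ty}{\ell}.\tag{2.5}$$

We call $\Lambda$ the *stiffness* of the step. It does not depend on the step length.

**Lemma 2.1.** *The next direction is $d_+=ae+b\nu$, where*

$$b=\frac{\kappa p/q-r}{\Lambda},\qquad a=-\frac{p+\kappa b}{q}.\tag{2.6}$$

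*If $g_+\neq0$, then*

$$-g_+^Td_+=\frac{p^2}{q}+\Lambda b^2,\qquad\Lambda_+=\frac{q\Lambda(a^2+b^2)}{p^2/q+\Lambda b^2},\tag{2.7}$$

*where $\Lambda_+$ is the stiffness of a step along $d_+$.*

**Proof.** The first two terms of (2.1) sum to $\Lambda\nu\nu^T$, and $y^*=\ell(qe+\kappa\nu)$. Hence

$$B_+=\Lambda\nu\nu^T+q^{-1}(qe+\kappa\nu)(qe+\kappa\nu)^T,\qquad\det B_+=q\Lambda.$$

Solving $B_+d_+=-g_+$ gives (2.6). Evaluating $d_+^TB_+d_+$ gives (2.7). □

A large stiffness confines the iterates to the neighborhood of a line. Near a stationary point the shift is too small to prevent the stiffness from becoming large. Once created, it can survive for as many steps as we wish, even in a region where the gradient and the shift are of order one. The examples below repeat this process.

## 3. Convergence analysis

Throughout this section $n=2$ and $x=(u,v)$. The number $\bar C>0$, the matrix $B_0$ and a nondecreasing function $\omega:\mathbf N\to\mathbf R$ tending to infinity are fixed. Until the end of the proof of Theorem 3.1 we make the following assumption.

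**Assumption 3.1.** *The exponent satisfies $\mu\ge1$.*

Call a unit step *good* if

$$f(x_k+d_k)<f_k+\tfrac12g_k^Td_k.\tag{3.1}$$

A good step is accepted by Algorithm 2.1 for every $\delta\le1/2$, every $\rho$ and every choice of $m(k)$. We say that $f$ *halts* at $z=x_K$ if the first $K$ steps are good unit steps and $f$ is constant near $z$. In that case $B_K$ is still defined by (2.1).

We shall repeatedly restart a halting run by a small perturbation of the function. Successive perturbation of this kind is a familiar device in smooth dynamics [1]. For a closed disc $D$, let $\chi_D$ be the translate and dilate of a fixed smooth cutoff that is supported in $D$ and equals one on the concentric disc of half the radius. Limits in the next two lemmas are taken as a parameter $\zeta$ decreases to zero.

**Lemma 3.1.** *In the setting of Lemma 2.1, suppose that $s$ and $g$ have nonzero limits, $g_+$ has a limit, $p\to\bar p\ne0$ and $\Lambda\to\infty$. Then $q\to\bar q>0$, $e\to\bar e$, and*

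$$d_+\to-(\bar p/\bar q)\bar e,\qquad\Lambda_+\to\infty.$$

**Proof.** By (2.5), $q$ has a positive limit and $\kappa$ is bounded. Thus $b=O(1/\Lambda)$ and $a\to-\bar p/\bar q$. Now (2.7) gives $\Lambda_+/\Lambda\to1$. □

The next lemma sends a halted run toward any prescribed point, with large stiffness.

**Lemma 3.2.** *Suppose that $f$ halts at $z=x_K$. Let $D$ be a disc centered at $z$ on which $f$ is constant and which contains no earlier iterate, and let $x^\dagger\notin D$. There are smooth functions $\phi_\zeta$, supported in $D$ and tending to zero in every $C^j$ norm, with the following properties.*

*For small $\zeta$, the run for $f+\phi_\zeta$ reproduces $x_0,\dots,x_K$ and then takes a good unit step. Moreover,*

$$x_{K+1}\to z,\qquad x_{K+1}+d_{K+1}\to x^\dagger,\qquad\|g_{K+1}\|=O(\zeta),\qquad-g_{K+1}^Td_{K+1}\asymp\zeta,$$

*and a step along $d_{K+1}$ has stiffness $\asymp\zeta^{-1/4}$.*

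**Proof.** Let $B=B_K$ be the matrix of the halting run, and put

$$L=\|x^\dagger-z\|,\qquad e_*=(x^\dagger-z)/L,\qquad\beta=e_*^TBe_*,\qquad\Lambda_0=\det B/\beta.$$

We take

$$\phi_\zeta(x)=\chi_D(x)\Big[g^T(x-z)+\tfrac12(x-z)^TA(x-z)\Big],\qquad g=-\zeta Be_*,$$

with $A$ specified below. The value at $z$ is unchanged, so the earlier steps remain good. The new gradient at $z$ changes $B_K$ by $o(1)$. Hence the unit step from $z$ is $s=\ell e$, with $\ell\sim\zeta$ and $e\to e_*$, and its stiffness tends to $\Lambda_0$. This step does not depend on $A$, so we may set

$$A=\zeta^{3/4}ee^T+\kappa(e\nu^T+\nu e^T),\qquad\kappa=\zeta^{1/4}\sqrt{L\Lambda_0/\beta}.$$

Then $\phi_\zeta\to0$ in every $C^j$ norm. The step is good because $-g^Ts\sim\beta\zeta^2$ and $s^TAs=o(\zeta^2)$.

We have $g_{K+1}=g+As$. Thus $p\sim-\beta\zeta$, $r=O(\zeta)$, and the quantity $\kappa$ in (2.5) is the one just chosen. Assumption 3.1 gives $q\sim\zeta^{3/4}$. Lemma 2.1 now yields

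$$b\sim-\sqrt{L\beta\zeta/\Lambda_0},\qquad a\to L,\qquad\frac{p^2}{q}+\Lambda b^2\sim L\beta\zeta,\qquad\Lambda_+\sim\frac{L\Lambda_0}{\beta}\zeta^{-1/4}.$$

These are the required estimates. □

We now define the function that will be perturbed. Choose a compactly supported $G\in C^\infty(\mathbf R)$ such that

- $G=1$ on $[-1,0]$ and $G=0$ on $[1,\infty)$;
- $\psi:=-G'>0$ on $(0,1)$;
- $G(u)=e^{-1/(1-u)}$ on $[7/8,1)$.

Choose a smooth $W$ that vanishes for $\|x\|\le5$ and equals $\|x\|^2$ for $\|x\|\ge6$. Put

$$f^{(0)}(u,v)=vG(u)+W(u,v).\tag{3.12}$$

By Lemma 3.1, infinitely stiff steps for $f^{(0)}$ along the line $v=h>0$ follow the recursion

$$u_{k+1}=u_k+\frac{h\psi(u_k)}{q_k},\tag{3.2}$$

$$q_k=\bar C\big(G(u_{k-1})^2+h^2\psi(u_{k-1})^2\big)^{\mu/2}+h\max\Big\{0,\frac{\psi(u_{k-1})-\psi(u_k)}{u_k-u_{k-1}}\Big\}.$$

We start it from $u_{-1}\in(-1,0)$ and $u_0=\xi\in(0,1/2)$, and write $w_k=1-u_k$.

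**Lemma 3.3.** *There is $h_0>0$ such that the following statements hold for each $h\in(0,h_0]$.*

*(a) The sequence $u_k$ increases strictly to $1$, and for $k\ge0$,*
$$G(u_{k+1})<G(u_k)-\tfrac12\psi(u_k)(u_{k+1}-u_k).$$

*(b) There is $c\in(0,1]$, independent of $\xi$, such that $u_{k+1}-u_k\ge cw_{k+1}^2$ whenever $w_{k+1}<1/512$.*

*(c) The number of terms in any compact subinterval of $(0,1)$ is bounded independently of $\xi$. For each $\varepsilon>0$, the number of terms in $(0,\varepsilon]$ tends to infinity as $\xi\to0$.*

**Proof.** Put $\Gamma=\max|G''|$, $q_*=\bar CG(15/16)^\mu$ and $h_0=q_*/(16\Gamma)$. Write $\tau_k=u_{k+1}-u_k$.

If $u_k\le15/16$, then $q_k\ge q_*$, and so

$$0<\tau_k\le\frac{\psi(u_k)}{16\Gamma}\le\frac{u_k}{16}.\tag{3.3}$$

It follows that $w_{k+1}\ge1/256$ and that $\psi\ge\frac{15}{16}\psi(u_k)$ throughout the step. This gives the inequality in (a).

If $u_k>15/16$, then $u_{k-1}\ge7/8$ by (3.3). For $w=1-u\le1/8$ we have

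$$\psi=w^{-2}G,\qquad\psi'=-(1-2w)w^{-4}G<0,\qquad\psi''=(1-6w+6w^2)w^{-6}G>0.$$

Convexity of $\psi$ gives $q_k>h|\psi'(u_k)|$. Therefore

$$0<\tau_k<\frac{\psi(u_k)}{|\psi'(u_k)|}\le2w_k^2\le\frac{w_k}{8}.\tag{3.4}$$

Thus $u_{k+1}<1$. Integrating $\psi(u_k+t)\ge\psi(u_k)-t|\psi'(u_k)|$ over $[0,\tau_k]$ again gives the inequality in (a).

The numbers $q_k$ are bounded above independently of $\xi$. Hence $\tau_k$ is bounded below on each compact subinterval of $(0,1)$. This proves $u_k\to1$ and the first part of (c). The second part follows from (3.3).

Finally, suppose that $w_{k+1}<1/512$. By (3.3) and (3.4), both $u_k$ and $u_{k-1}$ exceed $15/16$. By (3.4), $1/w_k-1/w_{k-1}\le3$, so $G(u_{k-1})\le e^3G(u_k)$. Since $\mu\ge1$, there is a constant $C$ independent of $\xi$ such that

$$q_k\le CG(u_{k-1})w_{k-1}^{-4}\le Ce^3G(u_k)w_k^{-4}.$$

Substitution in (3.2) proves (b). □

Choose pairwise disjoint closed discs, all centered on the $u$-axis,

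$$U_j\subset\{2<u<3\},\qquad V_j\subset\{-1<u<-1/2\},\qquad j\ge0.$$

Let $x_0$ be the center of $U_0$. A smooth function $f^{(j)}$ is *admissible at stage $j$* if it halts at a point $z_j=x_{K_j}$ with $f^{(j)}(z_j)>0$ and, for some $\varepsilon_j\in(0,1]$, the set

$$\Omega_j=\bigcup_{i<j}(U_i\cup V_i)\ \cup\ \big([-1/4,5/4]\times[\varepsilon_j,1]\big)$$

contains the support of $f^{(j)}-f^{(0)}$ and has $x_0,\dots,x_{K_j}$ in its interior. The function $f^{(1)}=f^{(0)}+\chi_{U_0}$ is admissible at stage $1$, with $K_1=0$.

**Lemma 3.4.** *If $f^{(j)}$ is admissible at stage $j$, then there are a function $f^{(j+1)}$, admissible at stage $j+1$, and an integer $N_j\ge1$ such that:*

*(a) $\|f^{(j+1)}-f^{(j)}\|_{C^j}\le2^{-j}$. The two functions generate the same $x_0,\dots,x_{K_j}$ and agree near $x_0,\dots,x_{K_j-1}$.*

*(b) For $K_j+5\le k<K_j+5+N_j$, we have $k<K_{j+1}$, $\|x_k\|<1/j$, and $f^{(j+1)}=f^{(0)}$ near $x_k$.*

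*(c) $K_{j+1}+5-N_j\le\omega(N_j)$.*

**Proof.** We make six perturbations. Each is chosen with $C^j$ norm at most $2^{-j}/6$, and we call such a perturbation small.

*Step 1: moving to a lower line.* Choose $0<c'<f^{(j)}(z_j)$ so that $c'\chi_{U_j}$ and $\frac12c'\chi_{V_j}$ are small, and add them to $f^{(j)}$.

Apply Lemma 3.2 at $z_j$, with $D\subset\Omega_j$ and with a target slightly above the center of $U_j$. The second step lands where the function is constant and equal to $c'$. Since $g^Td\to0$, that step is good for small $\zeta$. Fix such a $\zeta$, with $\phi_\zeta$ small. The new function halts at

$$x_{K_j+2}=z'=(u',h).$$

By taking the target low enough and then $\zeta$ small enough, we ensure that $h$ is positive and smaller than each of $h_0$, $c'/2$, $\varepsilon_j/2$, $1/(2j)$ and half the radius of $V_j$. From now on $h$ is fixed.

*Step 2: planning the passage along $v=h$.* Let $u_{-1}$ be the abscissa of the center of $V_j$, and consider (3.2). For a number $w^*<1/512$, let $K$ be the first index with $w:=w_K<w^*$. Let $D'$ be the disc with center $(u_K,h)$ and radius $\frac12\min\{h,cw^2\}$, where $c$ comes from Lemma 3.3(b). Consider the perturbation

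$$\chi_{D'}(x)\big(hG(u_K)-vG(u)\big).\tag{3.5}$$

On $D'$ we have $1-u\le2w$, so the derivatives of $G$ up to order $j$ are $O(e^{-1/(4w)})$. Those of $\chi_{D'}$ are $O(w^{-2j})$. We can therefore fix $w^*$, independently of $\xi$, so that (3.5) is small.

By Lemma 3.3(c), the number of indices $k\le K$ with $u_k>1/(2j)$ is bounded by some $T$ independent of $\xi$. Choose $\xi<1/(2j)$ so small that the number $N_j$ of indices $k\ge0$ with $u_k\le1/(2j)$ satisfies

$$\omega(N_j)\ge K_j+T+9.\tag{3.6}$$

Now add (3.5). Its support contains no iterate constructed so far and is disjoint from $\Omega_j$. The resulting function equals $f^{(0)}$ near $(u_k,h)$ for $0\le k<K$, by Lemma 3.3(b). Near $(u_K,h)$ it equals the positive constant $hG(u_K)$.

*Step 3: reaching $(\xi,h)$.* Apply Lemma 3.2 at $z'$, with $D\subset U_j$ and target $(u_{-1},h)$. From here on, limits refer to the new parameter $\zeta$.

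Write the long step from $x_{K_j+3}$ to $P=x_{K_j+4}$ as $\ell e$. Then

$$e\to(-1,0),\qquad\ell\to L:=u'-u_{-1},\qquad\Lambda\asymp\zeta^{-1/4}.$$

Choose $\nu\to(0,1)$. Let $g$ be the gradient at the start of this step, and put

$$r_0=\nu^Tg=O(\zeta),\qquad\vartheta=-e^Tg+\ell\bar C\|g\|^\mu\asymp\zeta,\qquad\Delta=u'-\xi>0.$$

Add $t(u-u_{-1})\chi_{V_j}$ to the function. This does not move $P$, and the gradient there becomes $(t,1)$. Choose $t$ so that its component along $e$ is

$$p=\sqrt{\frac{\vartheta}{\Delta\Lambda}}\asymp\zeta^{5/8}.$$

Then $t\to0$, so the perturbation is small for small $\zeta$, and $r\to1$. The value at $P$ tends to $h+c'/2<c'$. Thus the step to $P$ is good.

In (2.5) we have $\ell q=p+\vartheta$ and $\ell\kappa=r-r_0$. Since $\vartheta=o(p)$ and $r_0p=o(\vartheta)$, Lemma 2.1 gives

$$b=-\frac{r\vartheta+r_0p}{(p+\vartheta)\Lambda}\sim-\Delta p,\qquad a\to\Delta-L=u_{-1}-\xi,$$

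$$\frac{p^2}{q}+\Lambda b^2\sim Lp\to0,\qquad\Lambda_+\sim\Lambda\frac{(\xi-u_{-1})^2}{L^2}\to\infty.$$

Hence the unit step from $P$ ends at a point $x_{K_j+5}\to(\xi,h)$. The value there tends to $hG(\xi)<h+c'/2$, so this step is good too.

*Step 4: following the plan.* We have $P\to(u_{-1},h)$, and the gradient at $P$ tends to $(0,1)=\nabla f^{(0)}(u_{-1},h)$. Applying Lemma 3.1 successively $K$ times gives

$$x_{K_j+5+k}\to(u_k,h),\qquad0\le k\le K.$$

The strict inequality in Lemma 3.3(a) shows that these finitely many steps are good for small $\zeta$.

Fix a sufficiently small $\zeta$ and call the resulting function $f^{(j+1)}$. It halts at $K_{j+1}=K_j+5+K$ and is admissible with $\varepsilon_{j+1}=h/2$. Statements (a) and (b) hold by construction. Since $K+1\le N_j+T$, statement (c) follows from (3.6). □

We can now prove the main theorem.

**Theorem 3.1.** *Let $\bar C>0$ and $\mu\ge1$, let $B_0$ be a symmetric positive definite $2\times2$ matrix, and let $\omega$ be nondecreasing with $\omega(K)\to\infty$. There are a function $f\in C^\infty(\mathbf R^2)$ with bounded level sets and a point $x_0$ with the following properties.*

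*For every $\delta\le1/2$, every $\rho$ and every memory rule, Algorithm 2.1 generates the same infinite sequence, with $\alpha_k=1$ and $f_{k+1}<f_k$ for all $k$. There are a point $\bar x$ and an index set $\mathcal E$ with infinite complement such that*

$$|\mathcal E\cap[0,K]|\le\omega(K)\ \text{ for all large }K,\qquad\lim_{k\to\infty,\ k\notin\mathcal E}x_k=\bar x,\qquad\|g(\bar x)\|=1.\tag{3.7}$$

**Proof.** Apply Lemma 3.4 for $j=1,2,\dots$. The functions $f^{(j)}$ converge, together with all their derivatives, to a smooth function $f$. Since $f-f^{(0)}$ has compact support, $f$ has bounded level sets.

At each fixed iterate, the value and the gradient stop changing after finitely many stages. Thus $f$ generates the constructed sequence, and all its steps are good unit steps.

Let $\mathcal E$ be the complement of the index blocks in Lemma 3.4(b). Off $\mathcal E$ we have $x_k\to\bar x=(0,0)$ and $g_k=\nabla f^{(0)}(x_k)\to(0,1)$. Hence $g(\bar x)=(0,1)$.

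For large $K$, let $j$ be the last block that is completed by index $K$. Then $K\ge N_j$, and $\mathcal E\cap[0,K]$ lies in the part of $[0,K_{j+1}+4]$ outside block $j$. By Lemma 3.4(c), it has at most $\omega(N_j)\le\omega(K)$ elements. □

**Remark 3.1.** The function has a Lipschitz gradient on its level sets, so it satisfies the assumptions of [13]. Taking $\omega(K)=\log(1+K)$, for example, gives

$$\lim_{K\to\infty}\frac1K\sum_{k<K}\|g_k\|=1,$$

although (1.3) holds. The same function defeats every line search that first tries the unit step and accepts it under (3.1), such as the backtracking form of the rule in [15] with $\delta\le1/2$.

**Remark 3.2.** A fixed cap on the step length does not help. Apply the theorem with $\lambda\bar C$ and $\lambda B_0$. Then $\lambda f(x/\lambda)$ is an example for $\bar C$ and $B_0$, and all its iterates lie in a disc of radius $5\lambda$.

**Remark 3.3.** For the monotone rule, dimension two is minimal. Let $n=1$, $M_0=0$ and $f\in C^2$ have bounded level sets. Then $B_k$ is bounded above, and backtracking gives $|s_k|\ge c\min\{|g_k|,1\}$ for some $c>0$. Since $\sum|g_ks_k|<\infty$, we obtain $g_k\to0$.

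When the step lengths may be chosen subject only to (2.4), the construction is shorter and works for every exponent.

**Theorem 3.2.** *Let $\bar C,\mu>0$ and $0<\delta<\sigma<1$, and let $B_0$ and $\omega$ be as in Theorem 3.1. There are a function $f\in C^\infty(\mathbf R^2)$ with bounded level sets, a point $x_0$ and step lengths satisfying (2.4) for which the MBFGS iterates satisfy (3.7).*

**Proof.** Take $f^{(0)}=vG(u)+W$, where now $G$ is smooth and compactly supported, with

$$G=1+u^2\ \text{ on }[-1/2,1/2],\qquad G=1\ \text{ on }[1,3/2],\qquad G=0\ \text{ on }[2,\infty).$$

Choose pairwise disjoint discs $V_j\subset\{1<u<3/2\}$ and $U_j,U_j'\subset\{2<u<3\}$, centered on the $u$-axis. All perturbations will be supported in these discs. In the definition of halting, replace good unit steps by steps satisfying (2.4) strictly. Start as before from $f^{(0)}+\chi_{U_0}$.

Suppose that a run halts at $z$ with matrix $B$. To aim it at a point $z+Le_*$, where $\|e_*\|=1$, add $-\zeta\chi_D(x)e_*^TB(x-z)$ for a small disc $D$ centered at $z$. For small $\zeta$ the earlier steps still satisfy (2.4) strictly. The normalized direction tends to $e_*$, and we take a step of length $L$. Its endpoint tends to the target, $g^Ts\to0$, and its stiffness has a positive finite limit.

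At stage $j$, add $c'\chi_{U_j}$ and $\frac12c'\chi_{V_j}$, where $c'>0$ is small and lies below the current value. Aim the run into $U_j$, so that it halts at a small height $h\in(0,c'/2)$. Add $\frac12h\chi_{U_j'}$.

Next aim at the point of height $h$ above the center of $V_j$. As in Step 3 of Lemma 3.4, a vanishing linear perturbation in $V_j$ makes $p=0$ at the endpoint $P$. The step satisfies (2.4) strictly, and

$$q\to0,\qquad r\to1,\qquad\kappa\to1/L.$$

Lemma 2.1 gives $b=-r/\Lambda$, $a/|b|=\kappa/q\to\infty$ and $\Lambda_+=q+\kappa^2/q\to\infty$. Thus the normalized direction at $P$ tends to $(-1,0)$, and the derivative along it tends to zero.

Put $\xi=1/(17j)$ and choose the next step length so that its endpoint tends to $(-\xi,h)$. The limiting value is $h(1+\xi^2)<h+c'/2$, and the limiting derivative along the step is $2h\xi>0$. Hence (2.4) holds strictly for small $\zeta$.

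Lemma 3.1, which does not use Assumption 3.1, now allows any prescribed finite number of further steps that are horizontal and downhill in the limit. Choose their limiting endpoints to be

$$(-\delta^i\xi,h),\qquad1\le i<N_j.$$

In the limit, the two inequalities in (2.4) hold strictly because $1+\delta>2\delta$ and $\delta<\sigma$.

Finish with a step to the point of height $h$ above the center of $U_j'$. Its length is less than $4$, its final gradient is zero, and $h/2<h-8\delta h\xi$. It therefore satisfies (2.4) strictly, and the run halts with a positive value.

The number $N_j$ is free. Choose it so that $\omega(N_j)\ge K_j+6$, and then fix $\zeta$. As before, the perturbations at stage $j$ can have total $C^j$ norm at most $2^{-j}$, and we may take $h<1/j$. Only three iterates per stage lie outside the block near the origin. Passing to the limit as in Theorem 3.1 proves (3.7). □

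## 4. Superlinear convergence

In this section $n$ is arbitrary, $\mu>0$, $\delta\in(0,1)$, and Algorithm 2.1 uses the full memory $m(k)=\min\{k,M_0\}$. Theorem 3.1 shows that convergence of the iterates does not follow from smoothness and bounded level sets, so we assume it, as in [8].

**Assumption 4.1.** *The algorithm generates an infinite sequence converging to a stationary point $x^*$. The function is $C^2$ near $x^*$, its Hessian is Hölder continuous at $x^*$, and $H=\nabla^2f(x^*)$ is positive definite.*

We use two results of Byrd and Nocedal [2, Theorems 2.1 and 3.2] about the update (2.1).

**(BN1)** Suppose that $s_k^Ty_k^*/\|s_k\|^2$ is bounded below by a positive constant and $\|y_k^*\|^2/s_k^Ty_k^*$ is bounded above. For each $\theta\in(0,1)$ there are $\beta_1,\beta_2>0$ such that, for every $K$, at least $\theta K$ of the first $K$ indices satisfy

$$\|B_ks_k\|\le\beta_1\|s_k\|,\qquad s_k^TB_ks_k\ge\beta_2\|s_k\|^2.\tag{4.1}$$

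**(BN2)** If $s_k^Ty_k^*>0$ and $\sum_k\|y_k^*-Hs_k\|/\|s_k\|<\infty$, then $\|(B_k-H)s_k\|/\|s_k\|\to0$.

Put $F_k=f_k-f(x^*)$ and $R_k=\max_{0\le j\le m(k)}F_{k-j}$. The sequence $R_k$ is nonincreasing by (2.3). The next proof follows the pattern of [8], combined with Dai's argument [3] for linear convergence under (2.3).

**Lemma 4.1.** *Under Assumption 4.1, $d_k=x^*-x_k+o(\|x_k-x^*\|)$.*

**Proof.** For large $k$, $F_k\asymp\|x_k-x^*\|^2\asymp\|g_k\|^2$, and $y_k^*=Hs_k+o(\|s_k\|)$. Thus (BN1) applies. Take $\theta=1-1/(2M_0+2)$.

At a large index satisfying (4.1), we have $\|d_k\|\asymp\|g_k\|$ and $-g_k^Td_k\asymp\|g_k\|^2$. All trial points are then near $x^*$, and backtracking gives a uniform positive lower bound on $\alpha_k$. Consequently

$$F_{k+1}\le R_k-c_1F_k,\qquad F_{k+1}\le c_2F_k$$

for some $c_1,c_2>0$. It follows that $F_{k+1}\le\lambda R_k$, where $\lambda=(1+c_1/c_2)^{-1}<1$.

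Divide the indices into consecutive blocks of length $M_0+1$. Among the first $J$ blocks, at least $J/2$ consist entirely of indices satisfying (4.1). Each sufficiently late block of this kind reduces $R_k$ by the factor $\lambda$. Hence $x_k\to x^*$ R-linearly.

Hölder continuity of the Hessian and (2.2) now make the series in (BN2) converge. Thus $Hd_k=-g_k+o(\|d_k\|)$, which proves the lemma. □

**Lemma 4.2.** *If $M_0\ge1$ and $1\le2\delta<(1-\rho)^{-2M_0}$, then*

$$(1-\alpha)^2+2\delta\alpha<(1-\rho\alpha)^{-2M_0},\qquad0<\alpha\le1.$$

**Proof.** Choose $\rho_0\in[0,\rho)$ with $(1-\rho_0)^{-2M_0}=2\delta$, and expand

$$\Phi(\alpha)=(1-\rho_0\alpha)^{-2M_0}=1+\sum_{i\ge1}c_i\alpha^i.$$

Then $c_i\ge0$ and $\sum c_i=2\delta-1$. The function $N\mapsto N(2^{1/N}-1)$ decreases, so

$$\Phi'(1)=2\delta\cdot2M_0\big((2\delta)^{1/(2M_0)}-1\big)\le2\delta\cdot2(\sqrt2-1)<2\delta.$$

Therefore $\sum(i-1)c_i\le1$. Using $\alpha^i\ge\alpha-(i-1)\alpha(1-\alpha)$, we obtain

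$$\Phi(\alpha)\ge1+(2\delta-1)\alpha-\alpha(1-\alpha)=(1-\alpha)^2+2\delta\alpha.$$

The conclusion follows because $\rho>\rho_0$. □

**Theorem 4.1.** *Let $m(k)=\min\{k,M_0\}$.*

*(a) If $2\delta(1-\rho)^{2M_0}<1$ and Assumption 4.1 holds, then $\alpha_k=1$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.*

*(b) If $2\delta(1-\rho)^{2M_0}>1$, then for $f(x)=x^2/2$, $B_0=1$ and every sufficiently small $x_0>0$, the iterates converge to zero and satisfy $x_{k+1}\ge(1-\rho)x_k$ for all $k$.*

**Proof.** (a) By Lemma 4.1, uniformly for $\alpha\in[0,1]$,

$$f(x_k+\alpha d_k)-f(x^*)=\big((1-\alpha)^2+o(1)\big)F_k,\qquad g_k^Td_k=-(2+o(1))F_k.$$

Condition (2.3) thus takes the form

$$(1-\alpha)^2+2\delta\alpha+o(1)\le R_k/F_k.\tag{4.2}$$

The right side is at least one. If $\delta<1/2$, the unit step is therefore accepted eventually.

Suppose that $\delta\ge1/2$, so that $M_0\ge1$. Every fixed positive $\alpha<2(1-\delta)$ eventually satisfies (4.2). Hence $\alpha_k$ takes only finitely many values. Let $\underline\alpha$ be the smallest value taken infinitely often. If $\underline\alpha<1$, then $F_{k+1}/F_k\le(1-\underline\alpha)^2+o(1)$, and so

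$$\liminf_{k\to\infty}R_k/F_k\ge(1-\underline\alpha)^{-2M_0}.$$

By Lemma 4.2, the larger trial step $\underline\alpha/\rho$ then satisfies (4.2) for all large $k$. This contradicts the definition of $\underline\alpha$. Thus $\alpha_k=1$ eventually, and Lemma 4.1 gives the superlinear rate.

(b) Take $x_0$ so small that

$$\frac{2\delta}{1+\bar Cx_0^\mu}>(1-\rho)^{-2M_0}.$$

Suppose inductively that $(1-\rho)x_i\le x_{i+1}<x_i$ for $i<k$. Then $1\le B_k\le1+\bar Cx_0^\mu$ and $R_k/F_k\le(1-\rho)^{-2M_0}$. Acceptance of the unit step would require

$$(1-1/B_k)^2+2\delta/B_k\le R_k/F_k,$$

which is impossible. Hence $\alpha_k\le\rho$, and the induction continues. Every trial with $\alpha\le2(1-\delta)$ is accepted, so $\alpha_k$ is bounded away from zero and $x_k\to0$. □

## 5. Conclusions

We have shown that (1.3) cannot be strengthened to convergence of the gradients for the MBFGS method on smooth functions with bounded level sets. For $\mu\ge1$ and $\delta\le1/2$, a monotone run with unit steps can concentrate at a nonstationary point, apart from an arbitrarily sparse set of iterations. For every $\mu>0$, a suitable run with Wolfe steps can do the same. These results do not affect finite termination under a positive gradient tolerance, which follows from (1.3).

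When the iterates do converge to a nondegenerate minimizer with a Hölder continuous Hessian, the superlinear rate conjectured in [13] holds for the full memory rule if $2\delta(1-\rho)^{2M_0}<1$. This includes the values of $\delta$, $\rho$ and $M_0$ used there. The rate can be linear if the inequality is reversed.

We have not treated the case of equality in Theorem 4.1, or backtracking with $\mu<1$ in Theorem 3.1. Our examples are not analytic, and we do not know whether the same behavior can occur for an analytic function.

## References

[1] D.V. Anosov, A.B. Katok, New examples in smooth ergodic theory. Ergodic diffeomorphisms, Trans. Moscow Math. Soc. 23 (1970) 1–35.

[2] R.H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal. 26 (1989) 727–739.

[3] Y.H. Dai, On the nonmonotone line search, J. Optim. Theory Appl. 112 (2002) 315–330.

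[4] Y.H. Dai, Convergence properties of the BFGS algorithm, SIAM J. Optim. 13 (2002) 693–701.

[5] Y.H. Dai, A perfect example for the BFGS method, Math. Program. 138 (2013) 501–530.

[6] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.

[7] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

[8] D.H. Li, M. Fukushima, A modified BFGS method and its global convergence in nonconvex minimization, J. Comput. Appl. Math. 129 (2001) 15–35.

[9] F. Mannel, A globalization of L-BFGS and the Barzilai–Borwein method for nonconvex unconstrained optimization, arXiv:2401.03805, 2024.

[10] W.F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions, Math. Program. 99 (2004) 49–61.

[11] W.F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, Math. Program. 147 (2014) 253–276.

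[12] M.J.D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in: Nonlinear Programming, SIAM-AMS Proceedings, Vol. IX, American Mathematical Society, Providence, 1976, pp. 53–72.

[13] Y. Xiao, H. Sun, Z. Wang, A globally convergent BFGS method with nonmonotone line search for non-convex minimization, J. Comput. Appl. Math. 230 (2009) 95–106.

[14] Y. Yuan, An example of non-convergence of trust region algorithms, in: Y. Yuan (Ed.), Advances in Nonlinear Programming, Kluwer, 1998, pp. 205–215.

[15] H. Zhang, W.W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, SIAM J. Optim. 14 (2004) 1043–1056.

[16] W. Zhou, L. Zhang, Global convergence of the nonmonotone MBFGS method for nonconvex unconstrained minimization, J. Comput. Appl. Math. 223 (2009) 40–47.
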